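# The Critical Temperature of the PAC-Bayesian Majority Vote under Utility-Based Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

PAC-Bayesian decision rules are usually analyzed as random draws from a Gibbs posterior and then implemented as majority votes. We ask at which inverse temperatures $\lambda$ the vote competes with the best rule in a possibly misspecified VC class. The choice $\lambda\asymp\sqrt n$, which optimizes the usual bound for the random draw, can make the vote inconsistent. We prove an oracle inequality for the vote with leading constant one, valid at every $\lambda$ and without margin conditions. Its remainder depends on how often little is at stake. If the cost of a mistake falls below $t$ with probability at most $t^\alpha$, then the smallest $\lambda$ that guarantees root-$n$ regret is $n^{3/4+1/(4+4\alpha)}$, up to logarithmic factors. This is $n^{3/4}$ for the 0/1 loss and $n$ for unrestricted covariate-dependent payoffs. In the latter case, our upper and lower bounds agree up to universal constants.

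JEL Classification: C14, C44, C53

Keywords: asymmetric loss, Gibbs posterior, majority vote, misspecification, oracle inequality

## 1 Introduction

A lender who has fitted a distribution over scoring rules must still accept or reject each applicant. She can draw one rule at random, or she can follow the weighted majority. The second option is easier to defend, since it treats identical applicants identically. The statistical guarantees, however, mostly concern the first.

Pellatt and Sun (n.d.), hereafter PS, develop both options for binary decisions in which the cost $\psi(X,Y)$ of a mistake varies with the outcome and the covariates. They weight rules by a Gibbs posterior with inverse temperature $\lambda$. Their oracle inequality concerns the random draw and is optimized at $\lambda\asymp\sqrt n$, while their implementation uses the vote. The two are linked by the fact that voting at most doubles the risk. When the best available rule makes mistakes, this link does not even give consistency. We therefore ask how large $\lambda$ must be for the vote to compete with the best rule, and whether the answer depends on the payoffs.

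The factor of two recurs throughout the literature. Freund et al. (2004) bound the error of an exponentially weighted vote with abstention by about twice that of the best rule. They also give an example with many rules in which this factor is attained. Lecué (2006) takes $\lambda=n$ and works through the hinge loss, which doubles the approximation error. Germain et al. (2015) and Masegosa et al. (2020) obtain sharper risk certificates from the disagreement between voters, but these do not determine the regret of the Gibbs vote. Pellatt (2022) considers the vote in treatment allocation. Without a restriction on capacity, Grünwald and Langford (2007) and Zhu et al. (2026) show that posteriors with inverse temperature of order $n$ can overfit.

Two other results are close to ours. Caponnetto and Rakhlin (2006) show that the $o(n^{-1/2})$-minimizers of empirical risk over a Donsker class have vanishing diameter, and they give polynomial rates under a strong approximation condition. This anticipates consistency of the vote for $\lambda$ well above $\sqrt n$. Høgsgaard et al. (2026) prove by a leave-one-out argument that exponential weighting is optimal in expectation for strongly convex losses. We also leave out one observation, but the loss of a vote has no convexity to exploit.

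Our main result is the following. Let the class have VC dimension $V$, let $R^*$ be its best risk, and put $L=V\log(en)$. For all $\lambda,t>0$,

$$
E\,R(\text{vote})\le R^*+C\left\{\Delta+\frac{\sqrt{nV\Pr(\psi<t)}}{\lambda}+\frac{nL^{3/2}}{\lambda^2t}\right\},
$$

where $\Delta$ is the standard regret bound for the random draw. We complement this with a lower bound. For bounded payoffs, fixed $V$, $\lambda\ge\sqrt n$, and priors with enough mass near the best rule, the two give the following orders. The last two rows hold up to logarithmic factors.

| Cost of a mistake | Worst-case regret of the vote | Smallest $\lambda$ giving root-$n$ regret |
|---|---|---|
| unrestricted | $n^{-1/2}+\sqrt n/\lambda$ | $n$ |
| $\Pr(\psi<t)\le t^\alpha$ | $n^{-1/2}+(\sqrt n/\lambda)^{(2+2\alpha)/(2+\alpha)}$ | $n^{3/4+1/(4+4\alpha)}$ |
| constant (0/1 loss) | $n^{-1/2}+n/\lambda^2$ | $n^{3/4}$ |

To our knowledge, these rates are new even for the 0/1 loss.

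The exponent $3/4$ has a simple explanation. Two distinct, equally good rules share the posterior with probability about $\sqrt n/\lambda$. This is harmless, because the vote follows the heavier one. Harm arises when three rules share the posterior, since their majority can be worse than each of them. That has probability about $n/\lambda^2$, which equals $n^{-1/2}$ at $\lambda=n^{3/4}$. Where mistakes cost only $t$, the effective inverse temperature is $\lambda t$ and such ties are more common. The main work is to show that no VC class behaves substantially worse.

Section 2 sets up the problem and gives an example of inconsistency. Section 3 contains the upper and lower bounds. Section 4 discusses the choice of $\lambda$, and Section 5 concludes. All proofs are in Section 6.

## 2 Forecasting Framework

### 2.1 Model

We use the decision model of Elliott and Lieli (2013) and PS. After observing covariates $X$, a decision maker takes an action $a\in\{-1,1\}$. An outcome $Y\in\{-1,1\}$ is then realized, and she receives $U(a,Y,X)$. For $z=(x,y)$, we call

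$$\psi(z)=U(y,y,x)-U(-y,y,x)$$

the *stake*. The risk of a rule $a(\cdot)$ is $R(a)=E\,\psi(Z)1\{Y\ne a(X)\}$, so a difference in risk is a difference in expected utility.

The candidate rules are $a(\cdot,\theta)$, $\theta\in\Theta$. Let $I_\theta(z)=1\{y\ne a(x,\theta)\}$. We write $Pf=Ef(Z)$ and $P_mf=m^{-1}\sum_{i\le m}f(Z_i)$, and set

$$R(\theta)=P(\psi I_\theta),\qquad R_m(\theta)=P_m(\psi I_\theta),\qquad R^*=\inf_{\theta}R(\theta).$$

**Assumption 1** *$Z_1,Z_2,\ldots$ are iid with law $P$. The stake is measurable and positive, and $\sigma_\psi^2=P\psi^2<\infty$.*

**Assumption 2** *$\Theta$ is a Borel subset of a Euclidean space and $a(x,\theta)$ is jointly measurable. The class $\{a(\cdot,\theta)\}$ has VC dimension at most $V\ge1$. The prior $\pi$ on $\Theta$ is nonrandom.*

The class need not contain the optimal decision rule. Throughout, $C$ and $c$ are positive universal constants whose values may change between appearances.

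### 2.2 Gibbs and Majority Vote Rules

**Definition 1** *Fix $n\ge1$ and $\lambda>0$, and let $\eta=\lambda/n$. For $m\ge n$, define the probability measure $\rho_m$ by*

$$\frac{d\rho_m}{d\pi}(\theta)\propto\exp\Big\{-\eta\sum_{i=1}^m\psi(Z_i)I_\theta(Z_i)\Big\}.$$

*The Gibbs posterior is $\rho_n$. The Gibbs rule $a_G$ acts according to a draw $\theta\sim\rho_n$. The majority vote is $a_B(x)=\operatorname{sign}\int a(x,\theta)\,d\rho_n(\theta)$, with $\operatorname{sign}(0)=-1$.*

The measures $\rho_m$ with $m>n$ are used only in the analysis. Our object of interest is the regret $\mathcal E_\lambda=E\,R(a_B)-R^*$. The benchmark is

$$\Delta=\mathcal O_\lambda+\sigma_\psi\sqrt{\frac Vn},\qquad \mathcal O_\lambda=\inf_{\rho}\left\{\int(R-R^*)\,d\rho+\frac{D_{\mathrm{KL}}(\rho,\pi)}{\lambda}\right\},$$

where the infimum is over nonrandom probability measures on $\Theta$. The following bound is standard.

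**Lemma 2** *Under Assumptions 1 and 2, $E\int(R-R^*)\,d\rho_m\le C\Delta$ for every $m\ge n$.*

The vote does not inherit this bound. In the spirit of the example of Freund et al. (2004), it can fail even for linear rules with a Gaussian prior.

**Proposition 3** *Let $\psi\equiv1$, let $a(x,\theta)=\operatorname{sign}(\theta_0+\theta_1x_1+\theta_2x_2-1/2)$ for $x\in\mathbb R^2$, and let $\pi$ be any nondegenerate Gaussian distribution. There is a fixed $P$ such that, for every $\tau>0$, the choice $\lambda=\tau\sqrt n$ gives $\Delta=O(n^{-1/2})$ and $\liminf_n\mathcal E_\lambda>0$.*

## 3 Analysis of the Majority Vote Under Utility-Based Loss

Assumptions 1 and 2 are maintained throughout this section.

### 3.1 The Effect of One More Observation

For a probability measure $\rho$ on $\Theta$, let $p_\rho(z)=\int I_\theta(z)\,d\rho(\theta)$ be the weight of the rules that err at $z$. For $m\ge n$, write

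$$Z=Z_{m+1},\qquad h=\eta\psi(Z),\qquad p=p_{\rho_m}(Z),\qquad p^+=p_{\rho_{m+1}}(Z),\qquad D=p-p^+. \tag{1}$$

Call a measurable $G(z,u)$, $u\in[0,1]$, a *test function* if the following hold for every $z$:

- $G(z,0)=0$;
- $G(z,\cdot)$ is 4-Lipschitz;
- $u\mapsto G(z,u)-7u^2$ is concave.

Put $G_\rho(z)=G(z,p_\rho(z))$.

**Lemma 4** *For every $m\ge n$:*

*(a) $0\le hp(1-p)\le(1+h)D$ and $E\,\psi(Z)D\le C\Delta$.*

*(b) If $g:\Theta\to[-1,1]$ depends on the data only through $Z_1,\ldots,Z_m$, then*
$$\Big|E\int g\,d\rho_{m+1}-E\int g\,d\rho_m\Big|\le C\eta\Delta.$$

*(c) For every test function $G$,*
$$E\big[G(Z,p^+)-G(Z,p)\big]\le E\,(P_{m+1}-P)G_{\rho_{m+1}}+C\eta\Delta.$$

Part (c) bounds the response of the posterior to a new observation by a generalization gap. Related identities for the loss itself appear in Watanabe (2010) and Aminian et al. (2021). Here we are free to choose $G$, and the choice $G(z,u)=-u$ gives a first result.

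**Theorem 5** *For an independent test point $Z=(X,Y)$,*

$$E\,\psi(Z)1\{a_B(X)\ne a_G(X)\}\le C\left(\Delta+\frac{\sqrt{nV}}\lambda\right).$$

*Consequently, $\mathcal E_\lambda\le C(\Delta+\sqrt{nV}/\lambda)$.*

The factor of two therefore disappears at $\lambda\asymp n$.

The disagreement bound has the right order in $\lambda$ even for the 0/1 loss. With the two constant rules, a uniform prior, and fair-coin outcomes, both rules receive substantial weight whenever $|\sum_iY_i|\le n/\lambda$. For $\sqrt n\le\lambda\le n$, this has probability at least $c\sqrt n/\lambda$. To obtain root-$n$ regret at smaller $\lambda$, we must show that the gains and losses from disagreement largely cancel.

### 3.2 An Oracle Inequality for the Vote

The following test function captures the cancellation. For $0<h\le1$, let

$$\Phi_h(u)=\log\frac{1-u+ue^h}{\max\{1-u,\,ue^h\}}.$$

Set $F(z,u)=\Phi_{\eta\psi(z)}(u)$ if $\eta\psi(z)\le1$, and $F(z,u)=0$ otherwise.

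**Lemma 6** *$F$ is a test function with values in $[0,\log2]$, and $F(z,1)=0$. In the notation (1),*

$$\psi(Z)\big(1\{p\ge1/2\}-p\big)\le\frac{F(Z,p^+)-F(Z,p)}{\eta}+4\psi(Z)D.$$

The left side bounds the extra loss from voting rather than randomizing. By Lemma 4(c), it remains to control the generalization gap of $F_{\rho_{n+1}}$. This function vanishes wherever the voters are unanimous, so its gap is small when the posterior is concentrated.

Fix $0<t\le n/\lambda$ and let $B=\{z:t\le\psi(z)\le1/\eta\}$. We measure concentration by

$$d(\theta,\theta')=P\big(1_B|I_\theta-I_{\theta'}|\big),\qquad r(\rho)=\iint\sqrt{d(\theta,\theta')}\,d\rho(\theta)\,d\rho(\theta').$$

Recall that $L=V\log(en)$.

**Lemma 7** *For any probability measure $\rho$ on $\Theta$ that may depend on $Z_1,\ldots,Z_{n+1}$,*

$$E\,(P_{n+1}-P)(1_BF_\rho)\le C\left(\sqrt{\frac Ln}\,E\,r(\rho)+\frac Ln\right).$$

For constant stakes, Theorem 5 shows that $d$ is of order $\sqrt n/\lambda$ on average. Jensen's inequality would give only the square root of this for $r$. The next lemma shows that, up to a factor $L$, the square root costs nothing.

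**Lemma 8**
$$E\,r(\rho_{n+1})\le C\left(\frac{L\sqrt n}{\lambda t}+\frac{\sqrt L\,\Delta}{t}\right).$$

Lemma 8 plays a role analogous to Nazarov's (2003) bound on the Gaussian perimeter of a polytope. Its proof uses no Gaussian approximation. It attaches to each rule a function that separates it from the other rules at all distances at once, and the norms of these functions are controlled by a telescoping sum over scales. That device is in the spirit of the measured descent of Krauthgamer et al. (2005).

Combining the lemmas gives the main result.

**Theorem 9** *For all $n\ge1$, $\lambda>0$, and $t>0$,*

$$E\,R(a_B)\le R^*+C\left\{\mathcal O_\lambda+\sigma_\psi\sqrt{\frac Vn}+\frac{\sqrt{nV\Pr(\psi<t)}}{\lambda}+\frac{nL^{3/2}}{\lambda^2t}\right\}.$$

### 3.3 Lower Bounds and the Critical Temperature

The last two terms of Theorem 9 reflect a real cost of voting. That cost arises even when the Gibbs rule has no regret at all.

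**Theorem 10** *For each $V\ge1$ there are a utility function and a class of $3^V$ rules of VC dimension $V$ with the following property under the uniform prior. For all $t,q\in(0,1]$, there is a distribution under which $\psi$ has law $q\delta_t+(1-q)\delta_1$ and every rule has risk $R^*$, so that $\mathcal O_\lambda=0$. Nevertheless, whenever $\lambda t\le n/2$,*

$$\mathcal E_\lambda\ge c\min\left\{qt,\ \frac{nV}{\lambda^2t}\right\}.$$

For $\alpha\in[0,\infty]$, let $W_\alpha(n,\lambda,V)$ be the supremum of $\mathcal E_\lambda$ over all utilities, distributions, classes, and priors that satisfy Assumptions 1 and 2 and

$$\psi\le1,\qquad \Pr(\psi<t)\le t^\alpha\ \text{ for all }t\in(0,1),\qquad \mathcal O_\lambda\le2\sqrt{V/n}. \tag{2}$$

The last condition ensures that the Gibbs rule has regret $O(\sqrt{V/n})$. The case $\alpha=0$ leaves small stakes unrestricted, and $\alpha=\infty$ is the 0/1 loss.

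**Corollary 11** *Let $V\le n$ and $\lambda>0$. Put $\varepsilon=\sqrt{nV}/\lambda$, $K=\sqrt V\log^{3/2}(en)$, and $\gamma=(2+2\alpha)/(2+\alpha)$, with $\gamma=2$ for $\alpha=\infty$. Then*

$$c\min\Big\{1,\ \sqrt{V/n}+\varepsilon^\gamma\Big\}\le W_\alpha(n,\lambda,V)\le C\min\Big\{1,\ \sqrt{V/n}+K^{\gamma-1}\varepsilon^\gamma\Big\}.$$

*In particular, up to universal constants,*

$$W_0(n,\lambda,V)\asymp\min\left\{1,\ \sqrt{\frac Vn}+\frac{\sqrt{nV}}\lambda\right\}.$$

For fixed $V$ and any $\alpha$, the vote is thus uniformly consistent if and only if $\lambda/\sqrt n\to\infty$; sufficiency follows from $W_\alpha\le W_0$. Solving $\varepsilon^\gamma\asymp n^{-1/2}$ gives the critical inverse temperature

$$\lambda^*_\alpha=n^{\frac34+\frac1{4(1+\alpha)}}.$$

Root-$n$ regret requires $\lambda\gtrsim\lambda^*_\alpha$, and it holds once $\lambda\ge\lambda_\alpha^*\log^{3/4}(en)$. For $\alpha=0$ the logarithm is not needed.

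**Remark 1** *The VC dimension cannot be replaced by the divergence of a comparator from the prior. For any $\lambda\le n/2$, Theorem 10 with $t=q=1$ and $V=\lceil\lambda^2/n\rceil$ gives constant regret, although the prior itself is an optimal comparator.*

**Remark 2** *Theorem 9 has no counterpart with exponential tails. Take $V=t=q=1$ in the construction for Theorem 10, and let $n$ be a multiple of three. With probability at least $c/n$ the three rules tie in the sample, and then $R(a_B)-R^*=1/3$ at every $\lambda$.*

## 4 Implementation

The prior enters Theorem 9 only through $\mathcal O_\lambda$, which decreases in $\lambda$. For a uniform prior on $M$ rules, $\mathcal O_\lambda\le(\log M)/\lambda$. More generally, conditioning $\pi$ on $\{R\le R^*+u\}$ gives

$$\mathcal O_\lambda\le u+\lambda^{-1}\log\big(1/\pi\{R\le R^*+u\}\big).$$

This is $O(\lambda^{-1}\log\lambda)$ at $u=1/\lambda$ if the prior mass is bounded below by a power of $u$. The multi-model aggregation of PS is also covered, because a finite union of VC classes is a VC class.

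Every $\lambda\ge n/E\psi$ is safe, since Theorem 5 then gives $\mathcal E_\lambda\le C\Delta$. PS normalize the loss by the average stake and cross-validate $\lambda$ up to 1600, with $n\in\{500,1000\}$. Their grid therefore reaches the corresponding range. Our lower bound shows that, in larger samples, a fixed choice of order $\sqrt n$ would not be safe. Stakes in their four designs are bounded away from zero, so the exponent $3/4$ suffices there.

Theorem 9 also applies to treatment choice based on iid, square-integrable, nonzero welfare scores. Take $Y$ to be the sign of the score, and treat its absolute value $\psi$ as a covariate that the rules ignore. If the score has a bounded density near zero, then $\Pr(\psi<t)=O(t)$. In that case $\lambda=n^{7/8}$ makes the cost of voting root-$n$, up to a logarithm.

## 5 Conclusion

The temperature that suits a random draw from the Gibbs posterior need not suit its majority vote. Over a VC class, the vote attains the minimax regret rate once $\lambda$ passes a threshold between $n^{3/4}$ and $n$. The lower tail of the stakes determines where that threshold lies.

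The worst-case regret is determined up to constants for unrestricted bounded payoffs. For $\alpha>0$, our bounds differ by a factor of at most $\sqrt V\log^{3/2}(en)$, and we have not closed this gap. The results concern nonrandom $\lambda$ and do not cover its selection by cross-validation.

## 6 Appendix of Proofs

We use four standard facts. Below, $\xi_i$ are independent Rademacher signs. Assumption 2 makes all suprema measurable after completing the probability space.

**(F1)** For any probability measure $Q$ and $\delta\in(0,1]$, the class $\{I_\theta\}$ has an internal $\delta$-net in $L_1(Q)$ of size at most $e(V+1)(2e/\delta)^V$ (Haussler, 1995). Dudley's entropy integral, applied with $Q\propto\sum_iw(Z_i)^2\delta_{Z_i}$, then gives

$$E\sup_\theta\Big|\frac1m\sum_{i\le m}\xi_iw(Z_i)I_\theta(Z_i)\Big|\le C\sqrt{\frac{V\,Pw^2}{m}}\qquad\text{for }w\in L_2(P).$$

**(F2)** Symmetrization gives $E\sup_f(P_m-P)f\le2E\sup_fm^{-1}\sum_i\xi_if(Z_i)$, and likewise with absolute values. Contraction gives $E\sup_{u\in T}\sum_i\xi_i\phi_i(u_i)\le k\,E\sup_{u\in T}\sum_i\xi_iu_i$ for $k$-Lipschitz $\phi_i$ (Boucheron et al., 2013, Chapter 11).

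**(F3)** Suppose that $|f|\le b$ and $Pf^2\le s^2$ for all $f$ in a separable class, and let $S=\sup_f(P_m-P)f$. With probability at least $1-e^{-x}$,

$$S\le2ES+C\big(s\sqrt{x/m}+bx/m\big)$$

(Bousquet, 2002). For a single function this is Bernstein's inequality.

**(F4)** For a class of indicators with growth function $\Pi$, with probability at least $1-\delta$, every $f$ in the class satisfies

$$P_mf\le2Pf+\frac4m\log\frac{4\Pi(2m)}\delta$$

(a consequence of Boucheron et al., 2005, Theorem 5.1).

By (F1), we can fix a finite $\mathcal N\subset\Theta$ with $\log|\mathcal N|\le CL$ and a measurable map $\theta\mapsto\bar\theta\in\mathcal N$ such that $P|I_\theta-I_{\bar\theta}|\le1/n$. We take this map to be the identity on $\mathcal N$. By Sauer's lemma, the indicators $|I_\theta-I_{\bar\theta}|$ have $\Pi(2m)\le(2m+1)^{2V}$. Integrating (F4) gives

$$E\sup_\theta\,(P_m+P)|I_\theta-I_{\bar\theta}|\le CL/n\qquad\text{for }n\le m\le n+2. \tag{3}$$

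### 6.1 Proofs for Section 2

**Proof of Lemma 2.** By (F1) and (F2),

$$E\sup_\theta|R_m(\theta)-R(\theta)|\le C\sigma_\psi\sqrt{V/n}\qquad\text{for }m\ge n. \tag{4}$$

The measure $\rho_m$ minimizes $\int R_m\,d\rho+D_{\mathrm{KL}}(\rho,\pi)/(\eta m)$, and $\eta m\ge\lambda$. Hence, for every nonrandom $\rho$,

$$E\int R_m\,d\rho_m\le\int R\,d\rho+D_{\mathrm{KL}}(\rho,\pi)/\lambda.$$

Apply (4) and take the infimum over $\rho$. ■

**Proof of Proposition 3.** Put probability $1/9$ and outcome $1$ on each vertex of a triangle. Put probability $2/9$ and outcome $-1$ on each edge midpoint. Say that a rule accepts a point if it takes action $1$ there.

An affine rule that accepts two vertices also accepts their midpoint. It follows that $R^*=2/9$, attained exactly by the rules that accept one vertex and nothing else. All other rules have risk at least $1/3$. The three optimal patterns have prior masses $\pi_j>0$, so $\mathcal O_\lambda=O(1/\lambda)$ and $\Delta=O(n^{-1/2})$. By Lemma 2, the posterior mass of the other patterns tends to zero in probability.

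Let $N_j$ count the observations at vertex $j$. The weights of the optimal patterns are proportional to $\pi_j\exp\{\tau(N_j-n/9)/\sqrt n\}$. The vector $((N_j-n/9)/\sqrt n)_{j\le3}$ has a nondegenerate Gaussian limit. So, with probability bounded away from zero, each of the three weights lies in $(0.3,0.35)$. On this event the rules that accept any given support point have total weight below $0.45$. The vote then rejects all six points and has risk $1/3$.

Conversely, outside an event of vanishing probability, the vote accepts at most one vertex. Indeed, accepting two requires two of the weights to be within $o_P(1)$ of $1/2$, and the limiting weights have continuous distributions. Thus $R(a_B)\ge2/9$ with probability tending to one, and $\liminf_n\mathcal E_\lambda>0$. ■

### 6.2 Proofs for Section 3.1

**Proof of Lemma 4.** Put $b=1-e^{-h}$ and $\kappa=b/(1-bp)$. Since $I_\theta$ is an indicator,

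$$\frac{d\rho_{m+1}}{d\rho_m}(\theta)=\frac{1-bI_\theta(Z)}{1-bp}=1-\kappa\big(I_\theta(Z)-p\big). \tag{5}$$

Hence $D=\kappa p(1-p)$, and $D$ is also the total variation distance between $\rho_m$ and $\rho_{m+1}$. We have $1/\kappa=1/b-p$ and $1/h\le1/b\le1+1/h$, so $|1/\kappa-1/h|\le1$. Also $\kappa(1-p)\le b\le h$. Therefore

$$\kappa\ge\frac h{1+h},\qquad|h-\kappa|\le h\kappa,\qquad D\le h. \tag{6}$$

Part (a). The first claim follows from (6). Since $Z$ is independent of $\rho_m$ and $\rho_{m+1}$ is symmetric in the observations,

$$E\,\psi(Z)D=E\int R\,d\rho_m-E\int R_{m+1}\,d\rho_{m+1}.$$

The first term is at most $R^*+C\Delta$ by Lemma 2. The second is at least $R^*-C\Delta$ by (4).

Part (b). Let Cov denote covariance over $\theta\sim\rho_m$. By (5),

$$\int g\,d(\rho_{m+1}-\rho_m)=-h\operatorname{Cov}(g,I_\theta(Z))+(h-\kappa)\operatorname{Cov}(g,I_\theta(Z)).$$

Given $Z_1,\ldots,Z_m$, the first term has expectation $-\eta\operatorname{Cov}(g,R-R^*)$. This is at most $2\eta\int(R-R^*)\,d\rho_m$ in absolute value. Since $|\operatorname{Cov}(g,I_\theta(Z))|\le2p(1-p)$, (6) bounds the absolute value of the second term by $2hD=2\eta\psi(Z)D$. Now apply Lemma 2 and part (a).

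Part (c). By symmetry and independence,

$$E\big[G(Z,p^+)-G(Z,p)\big]=E\,(P_{m+1}-P)G_{\rho_{m+1}}+E\big[PG_{\rho_{m+1}}-PG_{\rho_m}\big].$$

Let $G'$ be the right derivative in $u$, or the left derivative at $u=1$. The concavity condition gives

$$G(z,u')\le G(z,u)+G'(z,u)(u'-u)+7(u'-u)^2.$$

We also have $|p_{\rho_{m+1}}(z)-p_{\rho_m}(z)|\le D$ for every $z$. Therefore

$$PG_{\rho_{m+1}}-PG_{\rho_m}\le\int g\,d(\rho_{m+1}-\rho_m)+7D^2,\qquad g(\theta)=\int G'(z,p_{\rho_m}(z))I_\theta(z)\,dP(z).$$

Here $|g|\le4$, and $g$ depends only on the first $m$ observations. Moreover $D^2\le\eta\psi(Z)D$ by (6). Parts (a) and (b) bound the expectation of the right side by $C\eta\Delta$. ■

**Proof of Theorem 5.** Take $m=n$ and $G(z,u)=-u$ in Lemma 4(c). With (F1) and (F2), this gives

$$ED\le E\sup_\theta|(P_{n+1}-P)I_\theta|+C\eta\Delta\le C\sqrt{V/n}+C\eta\Delta.$$

Given the sample and $Z$, the two rules disagree with probability $\min(p,1-p)\le2p(1-p)$. By Lemma 4(a), $\psi(Z)p(1-p)\le D/\eta+\psi(Z)D$. Taking expectations proves the first claim. Adding Lemma 2 proves the second. ■

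### 6.3 Proofs for Section 3.2

**Proof of Lemma 6.** Clearly $0\le\Phi_h\le\log2$ and $\Phi_h(0)=\Phi_h(1)=0$. Let $u_h=1/(1+e^h)$, which lies in $[1/(1+e),1/2]$. Then

$$\Phi_h'(u)=\frac{e^h-1}{1-u+ue^h}+\begin{cases}1/(1-u),&u<u_h,\\-1/u,&u>u_h.\end{cases}$$

The derivative lies in $[0,1+e]$ on the first interval and in $[-(1+e),0]$ on the second. It jumps down at $u_h$, and elsewhere $\Phi_h''\le(1+e)^2<14$. So $F$ is a test function.

Suppose that $h\le1$. The odds of $p^+$ are $e^{-h}$ times the odds of $p$, so $\Phi_h(p^+)=-\log\max\{1-p,p\}$. Hence

$$\Phi_h(p^+)-\Phi_h(p)=\log\frac{\max\{1-p,pe^h\}}{\max\{1-p,p\}}-\log(1-p+pe^h).$$

The first logarithm is nonnegative, and it equals $h$ when $p\ge1/2$. Applying $e^x\le1+x+x^2$, valid for $x\le1$, to $h$ times a centered Bernoulli variable gives $\log(1-p+pe^h)\le hp+h^2p(1-p)$. Lemma 4(a) gives $h^2p(1-p)\le2hD$. Thus

$$h\big(1\{p\ge1/2\}-p\big)\le\Phi_h(p^+)-\Phi_h(p)+2hD,$$

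and we divide by $\eta$.

If $h>1$, then $1\{p\ge1/2\}-p\le2p(1-p)\le4D$ by Lemma 4(a). ■

**Proof of Lemma 7.** Write $N=n+1$. Let $\bar\rho$ be the image of $\rho$ under $\theta\mapsto\bar\theta$. Then

$$|F_\rho-F_{\bar\rho}|\le4\int|I_\theta-I_{\bar\theta}|\,d\rho,\qquad r(\bar\rho)\le r(\rho)+\sqrt{2/n}.$$

By (3), it suffices to treat $\rho$ supported on $\mathcal N$.

For $\vartheta\in\mathcal N$ and $s\in\{1/n,2/n,\ldots,1\}$, let $\mathcal M_{\vartheta,s}$ be the set of probability measures $\mu$ on $\mathcal N$ with $\int\sqrt{d(\theta,\vartheta)}\,d\mu(\theta)\le s$. Let

$$S_{\vartheta,s}=\sup_{\mu\in\mathcal M_{\vartheta,s}}(P_N-P)(1_BF_\mu).$$

Apply (F2), using $1_BF_\mu=F(\cdot,1_Bp_\mu)$. Then subtract the mean-zero term $N^{-1}\sum_i\xi_i(1_BI_\vartheta)(Z_i)$, which does not depend on $\mu$. This gives

$$ES_{\vartheta,s}\le8E\sup_{\mu\in\mathcal M_{\vartheta,s}}\int T_\theta\,d\mu(\theta),\qquad T_\theta=\frac1N\sum_{i\le N}\xi_i\,\big[1_B(I_\theta-I_\vartheta)\big](Z_i).$$

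The summands of $T_\theta$ are bounded by one and have variance $d(\theta,\vartheta)$. Bernstein's inequality and a union bound over $\mathcal N$ yield

$$E\max_{\theta\in\mathcal N}\frac{|T_\theta|}{\sqrt{d(\theta,\vartheta)L/n}+L/n}\le C.$$

It follows that $ES_{\vartheta,s}\le C(s\sqrt{L/n}+L/n)$.

Because $F(z,\cdot)$ vanishes at both endpoints,

$$0\le1_BF_\mu\le4\int1_B|I_\theta-I_\vartheta|\,d\mu(\theta).$$

Minkowski's inequality then gives $P(1_BF_\mu)^2\le16s^2$ on $\mathcal M_{\vartheta,s}$. Apply (F3) with $x=\log(n^2|\mathcal N|)\le CL$ and take a union bound. With probability at least $1-1/n$,

$$S_{\vartheta,s}\le C\big(s\sqrt{L/n}+L/n\big)\qquad\text{for all }(\vartheta,s).$$

By averaging over $\vartheta\sim\rho$, every $\rho$ on $\mathcal N$ belongs to some $\mathcal M_{\vartheta,s}$ with $s\le r(\rho)+1/n$. This gives the required bound on the event above. Its complement contributes at most $(\log2)/n$ to the expectation. ■

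**Proof of Lemma 8.** Let $m=n+1$.

*Step 1: construction.* For $\vartheta,\omega\in\mathcal N$ and $s\ge0$, define

$$H_\vartheta(s)=\sum_{\omega\in\mathcal N}e^{-sd(\vartheta,\omega)},\qquad Q_{\vartheta,s}(\omega)=\frac{e^{-sd(\vartheta,\omega)}}{H_\vartheta(s)},\qquad J_{\vartheta,s}=\sum_{\omega\in\mathcal N}Q_{\vartheta,s}(\omega)I_\omega.$$

To each $\theta\in\Theta$ attach the nonrandom function

$$v_\theta(z)=1_B(z)\int_0^n\big(I_\theta(z)-J_{\bar\theta,s}(z)\big)\frac{ds}{\sqrt s}.$$

*Step 2: the functions are small.* Fix $\vartheta\in\mathcal N$ and put $f_s=1_B|I_\vartheta-J_{\vartheta,s}|\le1$. At each $z$, the nonzero differences $I_\vartheta(z)-I_\omega(z)$ all have the same sign. Hence

$$Pf_s=\sum_\omega Q_{\vartheta,s}(\omega)\,d(\vartheta,\omega)=-\frac{\partial}{\partial s}\log H_\vartheta(s).$$

Since $H_\vartheta(0)=|\mathcal N|$ and $H_\vartheta(n)\ge1$,

$$Pv_\vartheta^2\le2\int_0^n\!\!\int_0^s\frac{P(f_sf_{s'})}{\sqrt{ss'}}\,ds'\,ds\le4\int_0^nPf_s\,ds\le4\log|\mathcal N|\le CL.$$

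Also $|v_\vartheta|\le2\sqrt n$. Bernstein's inequality and a union bound give

$$E\max_{\vartheta\in\mathcal N}|(P_{m+1}-P)v_\vartheta|\le CL/\sqrt n.$$

For general $\theta$, we have $v_\theta-v_{\bar\theta}=2\sqrt n\,1_B(I_\theta-I_{\bar\theta})$. Using (3) and $P|I_\theta-I_{\bar\theta}|\le1/n$, we conclude that

$$\sup_\theta|Pv_\theta|\le C\sqrt L,\qquad E\sup_\theta|(P_{m+1}-P)v_\theta|\le\frac{CL}{\sqrt n}. \tag{7}$$

*Step 3: the functions separate the rules.* Fix $\theta,\theta'$ and put $\delta=d(\theta,\theta')+2/n$, so that $d(\bar\theta,\bar\theta')\le\delta$. The triangle inequality gives $Q_{\bar\theta,s}\ge e^{-2s\delta}Q_{\bar\theta',s}$. Therefore $|J_{\bar\theta,s}-J_{\bar\theta',s}|\le1-e^{-2s\delta}$ pointwise. Since $1/\delta\le n$,

$$(v_\theta-v_{\theta'})(I_\theta-I_{\theta'})\ge1_B|I_\theta-I_{\theta'}|\int_0^ne^{-2s\delta}\frac{ds}{\sqrt s}\ge\frac{2e^{-2}}{\sqrt\delta}\,1_B|I_\theta-I_{\theta'}|.$$

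In particular, the left side is nonnegative. Integrating and using $x/\sqrt{x+y}\ge\sqrt x-\sqrt y$ gives

$$P\big[(v_\theta-v_{\theta'})(I_\theta-I_{\theta'})\big]\ge2e^{-2}\Big(\sqrt{d(\theta,\theta')}-\sqrt{2/n}\Big). \tag{8}$$

*Step 4: one more observation.* Let $\Lambda=E\int v_\theta(Z)\,d(\rho_m-\rho_{m+1})(\theta)$, where $Z=Z_{m+1}$. By (5),

$$\Lambda=E\left[\frac\kappa2\iint\big[(v_\theta-v_{\theta'})(I_\theta-I_{\theta'})\big](Z)\,d\rho_m(\theta)\,d\rho_m(\theta')\right].$$

The integrand is nonnegative and vanishes unless $Z\in B$. On $B$ we have $\eta t\le h\le1$, so (6) gives $\kappa\ge\eta t/2$. By (8) and the independence of $Z$ and $\rho_m$,

$$\Lambda\ge\tfrac12e^{-2}\,\eta t\,\Big(E\,r(\rho_m)-\sqrt{2/n}\Big).$$

On the other hand, symmetry, Lemma 4(b), and (7) give

$$\Lambda=E\int Pv_\theta\,d(\rho_m-\rho_{m+1})+E\int(P-P_{m+1})v_\theta\,d\rho_{m+1}\le C\sqrt L\,\eta\Delta+\frac{CL}{\sqrt n}.$$

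Compare the two bounds and divide by $\eta t$. Since $\eta t\le1$, the term $\sqrt{2/n}$ is absorbed by $L/(\eta t\sqrt n)=L\sqrt n/(\lambda t)$. ■

**Proof of Theorem 9.** Take $m=n$ in (1). The vote can err at $Z$ only if $p\ge1/2$, and $E\,\psi(Z)p=E\int R\,d\rho_n$. Lemmas 2, 4, and 6 therefore give

$$\mathcal E_\lambda\le C\Delta+\eta^{-1}E\,(P_{n+1}-P)F_{\rho_{n+1}}. \tag{9}$$

Let $A=\{\psi<t\}$ and write $F=1_AF+1_BF$, where $B$ is empty if $t>n/\lambda$. By (F2), the linearity of $\rho\mapsto p_\rho$, and (F1),

$$E\sup_\rho(P_{n+1}-P)(1_AF_\rho)\le8E\sup_\theta\frac1{n+1}\sum_{i\le n+1}\xi_i(1_AI_\theta)(Z_i)\le C\sqrt{\frac{V\Pr(\psi<t)}n}.$$

After division by $\eta$, this is the third term in the theorem.

It remains to treat $B$ when $t\le n/\lambda$. Put $\beta=L\sqrt n/(\lambda t)$. By Lemma 7, the contribution of $B$ to (9) is at most

$$C\left(\frac{\sqrt{nL}}\lambda\,E\,r(\rho_{n+1})+\frac L\lambda\right).$$

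Since $t\le n/\lambda$, we have $L/\lambda\le nL^{3/2}/(\lambda^2t)=\beta\sqrt{nL}/\lambda$.

If $\beta>1$, the bound $r\le1<\beta$ completes the proof. If $\beta\le1$, Lemma 8 gives

$$\frac{\sqrt{nL}}\lambda\,E\,r(\rho_{n+1})\le C\left(\frac{\beta\sqrt{nL}}\lambda+\beta\Delta\right)\le C\left(\frac{nL^{3/2}}{\lambda^2t}+\Delta\right).\qquad■$$

### 6.4 Proofs for Section 3.3

**Proof of Theorem 10.** Let $x=(k,j,s)\in\{0,\ldots,V\}\times\{1,2,3\}\times(0,1]$, and let $U(a,y,x)=s\,1\{a=y\}$, so that $\psi=s$. Let $\Theta=\{1,2,3\}^V$, and set $a(x,\theta)=1$ if and only if $k=0$ or $\theta_k=j$.

Points with $k=0$ cannot be shattered, and two points with the same $k$ display at most three patterns. A set with one point for each $k\ge1$ is shattered. So the VC dimension is $V$.

Let $Y=1$. Let $X=(k,j,t)$ with probability $q/(3V)$ for each $k\ge1$ and each $j$, and let $X=(0,1,1)$ otherwise. Every rule has risk $2qt/3$.

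Let $N_{kj}$ count the observations at $(k,j,t)$, and let $N_k=\sum_jN_{kj}$. The posterior is a product over $k$, with $\rho_n(\theta_k=j)\propto\exp(\eta tN_{kj})$. The vote is correct at $(k,j,t)$ exactly when this weight exceeds $1/2$. Hence

$$R(a_B)-R^*=\frac{qt}{3V}\sum_{k=1}^V1\Big\{\max_j\rho_n(\theta_k=j)\le\tfrac12\Big\}. \tag{10}$$

Put $w=(\log2)/(\eta t)$, which is at least one because $\eta t\le1/2$. Let $\Omega_k$ be the event that $\max_jN_{kj}-\min_jN_{kj}\le w$. On $\Omega_k$ the largest weight is at most twice each of the other two, so the $k$th indicator in (10) equals one. We claim that

$$\Pr(\Omega_k\mid N_k=N)\ge\frac{c\,w^2}{w^2+N}. \tag{11}$$

This is trivial for $N=0$. For $N\ge1$, let $\ell=\lfloor\min(w,\sqrt N)\rfloor\ge1$. Start from a triple of nonnegative integers with sum $N$ and range at most one. Add $(i,i',-i-i')$, where $i,i'$ are integers of absolute value at most $(\ell-1)/6$. This produces at least $\ell^2/36$ distinct nonnegative triples with sum $N$ and range at most $\ell$. Their entries lie within $\sqrt N$ of $N/3$, so by Stirling's formula each has trinomial probability at least $c/N$. Since $\ell^2\ge\min(w^2,N)/4$, (11) follows.

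The right side of (11) is convex in $N$, and $EN_k=nq/V$. Jensen's inequality and (10) give

$$\mathcal E_\lambda\ge\frac{c\,qt\,w^2}{w^2+nq/V}\ge c\min\left\{qt,\ \frac{nV}{\lambda^2t}\right\}.\qquad■$$

**Proof of Corollary 11.** *Upper bound.* Since $\psi\le1$, regret is at most one. For finite $\alpha$, Theorem 9 and (2) give

$$\mathcal E_\lambda\le C\big(\sqrt{V/n}+\varepsilon t^{\alpha/2}+K\varepsilon^2/t\big)\qquad\text{for all }t>0.$$

At $t=(K\varepsilon)^{2/(2+\alpha)}$, each of the last two terms equals $K^{\gamma-1}\varepsilon^\gamma$. For $\alpha=\infty$, take $t=1$ in Theorem 9.

*Lower bound.* If $\varepsilon>2$, then $\lambda<n/2$, and Theorem 10 with $t=q=1$ gives $W_\alpha\ge c$.

Now suppose that $\varepsilon\le2$. Consider the 0/1 loss and the class of all $2^V$ rules on $V\le n$ points. Every learning method has expected regret at least $c\sqrt{V/n}$ under some distribution on these points (the classical minimax bound; see Devroye et al., 1996, Chapter 14). With the uniform prior, $\mathcal O_\lambda\le V(\log2)/\lambda\le2\sqrt{V/n}$, so (2) holds. Thus $W_\alpha\ge c\sqrt{V/n}$.

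Next, take $t=(\varepsilon/2)^{2-\gamma}$ and $q=(\varepsilon/2)^{2\gamma-2}$ in Theorem 10. For finite $\alpha$ we have $q=t^\alpha$, and for $\alpha=\infty$ we have $t=1$. In both cases (2) holds, and

$$qt=(\varepsilon/2)^\gamma,\qquad\frac{nV}{\lambda^2t}=4(\varepsilon/2)^\gamma.$$

If $\lambda t\le n/2$, Theorem 10 gives $W_\alpha\ge c\varepsilon^\gamma$. Otherwise

$$4(\varepsilon/2)^\gamma=\frac{tnV}{(\lambda t)^2}<\frac{4V}n\le4\sqrt{\frac Vn},$$

and the preceding minimax bound already gives $W_\alpha\ge c\varepsilon^\gamma$. ■

## References

Aminian, G., Bu, Y., Toni, L., Rodrigues, M., and Wornell, G. (2021). An exact characterization of the generalization error for the Gibbs algorithm. *Advances in Neural Information Processing Systems*, 34.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

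Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6):495–500.

Caponnetto, A. and Rakhlin, A. (2006). Stability properties of empirical risk minimization over Donsker classes. *Journal of Machine Learning Research*, 7:2565–2583.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Elliott, G. and Lieli, R. P. (2013). Predicting binary outcomes. *Journal of Econometrics*, 174(1):15–26.

Freund, Y., Mansour, Y., and Schapire, R. E. (2004). Generalization bounds for averaged classifiers. *Annals of Statistics*, 32(4):1698–1722.

Germain, P., Lacasse, A., Laviolette, F., Marchand, M., and Roy, J.-F. (2015). Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *Journal of Machine Learning Research*, 16:787–860.

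Grünwald, P. and Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 66:119–149.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232.

Høgsgaard, M. M., Rebeschini, P., and Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.

Krauthgamer, R., Lee, J. R., Mendel, M., and Naor, A. (2005). Measured descent: A new embedding method for finite metrics. *Geometric and Functional Analysis*, 15(4):839–858.

Lecué, G. (2006). Optimal oracle inequality for aggregation of classifiers under low noise condition. arXiv:math/0603526.

Masegosa, A. R., Lorenzen, S. S., Igel, C., and Seldin, Y. (2020). Second order PAC-Bayesian bounds for the weighted majority vote. *Advances in Neural Information Processing Systems*, 33.

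Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, pages 169–187. Springer.

Pellatt, D. F. (2022). PAC-Bayesian treatment allocation under budget constraints. arXiv:2212.09007.

Pellatt, D. F. and Sun, Y. (n.d.). Binary forecast and decision rules via PAC Bayesian model aggregation. Working paper, University of California, San Diego.

Watanabe, S. (2010). Equations of states in singular statistical estimation. *Neural Networks*, 23(1):20–34.

Zhu, X., Ohannessian, M. I., and Srebro, N. (2026). Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644.
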